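# Global Iteration Complexity of Schubert's Method for Solving Sparse Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao proved that Schubert's method with the Li–Fukushima line search converges globally and superlinearly. We bound the number of iterations it needs. Suppose that the Jacobian has a bounded inverse on a level set and is Lipschitz continuous on the convex hull of that set. Then the relative residual after $k$ iterations is $O((N/k)^{k/2})$, with no closeness condition on the initial point or matrix. The quantity $N$ is explicit and does not involve the dimension, but it is exponential in $1/\sigma$, where $\sigma$ is the sufficient decrease parameter. This dependence is sharp. If the nonmonotonicity parameters are $O(1/k)$, there are smooth problems with a full $13\times13$ pattern and uniformly bounded data on which the unrelaxed method needs $e^{c/\sigma}$ iterations to halve the residual. Replacing $\sigma$ by $\sigma\sqrt{k+1}$ makes $N$ polynomial.

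## 1. Introduction

We are concerned with the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and the sparsity pattern of $F'$ is known. A quasi-Newton method with line search computes
$$B_kd_k=-F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$
and then corrects $B_k$ using $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. Schubert [1] adapted Broyden's correction so that $B_k$ keeps the zeros of the Jacobian. Local convergence of his method is due to Broyden [2], and the general local superlinear theorem to Marwil [3].

Global convergence is harder, because $d_k$ need not be a descent direction for $\|F\|$. After earlier work of Griewank [4], Li and Fukushima [5] obtained global and superlinear convergence of Broyden's method from the test
$$\|F(x_k+\alpha d_k)\|\le(1+\varepsilon_k)\|F(x_k)\|-\sigma\|\alpha d_k\|^2,\qquad \sum_k\varepsilon_k\le\varepsilon<\infty. \tag{3}$$
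Cao [6] proved the corresponding theorem for Schubert's method, and Burdakov and Kamandi [7] for multipoint secant methods. These theorems are asymptotic. They give neither a rate nor a bound on the number of iterations before fast convergence begins.

Explicit rates have been found in other settings. Following the work of Rodomanov and Nesterov [8] on minimization, Lin, Ye and Zhang [9] proved a rate of the form $(N/k)^{k/2}$ for Broyden's method. Greedy, random and block variants are treated in [10, 11]. All these results are local. Jiang and Mokhtari [12] obtained global bounds for monotone equations, with a different method that combines extragradient steps and an online learning update. We know of no explicit global bound for the algorithms of [5, 6].

This paper supplies such a bound and shows that its dependence on $\sigma$ is sharp. Let $\Lambda=e^\varepsilon\|F(x_0)\|$. Suppose that $\|F'(x)^{-1}\|\le1/\mu$ on the level set $\{\|F\|\le\Lambda\}$, and that $F'$ is $L$-Lipschitz in the Frobenius norm on its convex hull. We prove the following.

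1. Cao's algorithm, unchanged, satisfies $\|F(x_k)\|\le\Lambda(N/k)^{k/2}$ for all $k\ge1$, and it takes at most $N$ nonunit steps. Here
$$N=C\Big(1+\frac{\|B_0-F'(x_0)\|_F^2+\sigma\Lambda}{\mu^2}\Big)\exp\Big(\frac{CL^2\Lambda}{\sigma\mu^2}\Big),$$
and $C$ depends only on the other parameters of the algorithm (Theorem 7).

2. If $\sigma$ is replaced by $\sigma\sqrt{k+1}$, the same statements hold with a polynomial $N$ (Theorem 8). This variant needs no knowledge of $L$ or $\mu$.

3. For constant $\sigma$ and $\varepsilon_k=O(1/k)$, the algorithm can need $e^{c/\sigma}$ iterations while $L$, $1/\mu$, $\Lambda$, $\|F'(x_0)\|$ and $\|B_0\|$ stay bounded (Theorem 13). The example has 13 unknowns and uses the exact secant update for the full pattern, so it also applies to the Broyden method of [5].

Section 2 contains an estimate for the update. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 discusses the scope of the results.

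## 2. Schubert's Update

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal Z$ be the space of matrices with the given sparsity pattern, so that $F'(x)\in\mathcal Z$ for all $x$. The vector $s(i)_k$ is obtained from $s_k$ by setting to zero the components outside the pattern of row $i$. With $a^+=1/a$ for $a\ne0$ and $0^+=0$, the update used in [3, 6] is
$$B_{k+1}=B_k+\sum_{i=1}^n\theta_k^i\big(s(i)_k^Ts(i)_k\big)^+e_ie_i^T(y_k-B_ks_k)s(i)_k^T,\qquad |\theta_k^i-1|\le\hat\theta<1. \tag{4}$$
The numbers $\theta_k^i$ are chosen so that $B_{k+1}$ is nonsingular. The choice $\theta_k^i=1$ gives Schubert's original update, which for the full pattern is Broyden's update.

The following lemma is a cumulative form of the bounded deterioration estimates in [3, 5, 6].

**Lemma 1.** *Let $B_0\in\mathcal Z$, and let the points $x_k$ lie in a convex set on which $\|F'(x)-F'(y)\|_F\le L\|x-y\|$. Put $\delta_k=\|(B_k-F'(x_k))s_k\|/\|s_k\|$, with $\delta_k=0$ if $s_k=0$. Then*
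$$(1-\hat\theta^2)\sum_{j<k}\delta_j^2\le\Big(\|B_0-F'(x_0)\|_F+L\sum_{j<k}\|s_j\|\Big)^2. \tag{5}$$

*Proof.* Let $A_k=\int_0^1F'(x_k+ts_k)\,dt\in\mathcal Z$, so that $y_k=A_ks_k$. Denote the $i$th rows of $B_k$, $B_{k+1}$, $A_k$, $F'(x_k)$, $F'(x_{k+1})$ by $b$, $\bar b$, $a$, $g$, $\bar g$. Let $P$ be the orthogonal projector onto the span of $s(i)_k$, and let $\theta=\theta_k^i$. By (4), $\bar b=b+\theta(a-b)P$. Hence
$$\bar b-\bar g=(b-g)(I-\theta P)+(g-a)(I-\theta P)+(a-\bar g).$$
We have $\|I-\theta P\|\le1$ and
$$\|(b-g)(I-\theta P)\|^2=\|b-g\|^2-\theta(2-\theta)\|(b-g)P\|^2.$$
Moreover, $\theta(2-\theta)\ge1-\hat\theta^2$ and $|(b-g)s_k|\le\|(b-g)P\|\,\|s_k\|$. Both $F'(x_k)$ and $F'(x_{k+1})$ are within $L\|s_k\|/2$ of $A_k$ in the Frobenius norm. Collecting the rows, we find that $E_k=\|B_k-F'(x_k)\|_F$ satisfies
$$E_{k+1}\le\big(E_k^2-(1-\hat\theta^2)\delta_k^2\big)^{1/2}+L\|s_k\|.$$
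Thus $V_k=E_k^2+(1-\hat\theta^2)\sum_{j<k}\delta_j^2$ satisfies $\sqrt{V_{k+1}}\le\sqrt{V_k}+L\|s_k\|$, and (5) follows. □

## 3. The Algorithm and Its Complexity

We consider two choices of weights, $\tau_k=1$ and $\tau_k=\sqrt{k+1}$. The first gives exactly Algorithm 3 of [6].

**Algorithm 2.**

*Step 0.* Choose $\rho,\beta,\hat\theta\in(0,1)$, $\sigma_1,\sigma_2>0$, and positive numbers $\varepsilon_k$ with $\sum\varepsilon_k\le\varepsilon<\infty$. Choose $x_0$ and a nonsingular $B_0\in\mathcal Z$. Set $k=0$.

*Step 1.* If $F(x_k)=0$, stop. Otherwise compute $d_k=-B_k^{-1}F(x_k)$.

*Step 2.* If $\|F(x_k+d_k)\|\le\rho\|F(x_k)\|-\sigma_2\tau_k\|d_k\|^2$, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$\|F(x_k+\alpha d_k)\|\le(1+\varepsilon_k)\|F(x_k)\|-\sigma_1\tau_k\|\alpha d_k\|^2. \tag{6}$$

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, compute a nonsingular $B_{k+1}$ by (4), increase $k$ by one, and return to Step 1.

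Write $f_k=\|F(x_k)\|$, assume $f_0>0$, and put $\Lambda=e^\varepsilon f_0$ and $\Omega=\{x:\|F(x)\|\le\Lambda\}$.

**Assumption 3.** There are $L,\mu>0$ such that

(i) $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ for all $x,y$ in the convex hull of $\Omega$;

(ii) $F'(x)$ is nonsingular and $\|F'(x)^{-1}\|\le1/\mu$ for all $x\in\Omega$.

In [6] the set $\Omega$ is bounded and $F'$ is nonsingular on it, which implies (ii). The Lipschitz condition is stated there on $\Omega$ but is applied along the segments between iterates, so we impose it on the convex hull, as in [7].

With $\sigma=\min\{\sigma_1,\sigma_2\}$, define
$$E=\frac{\|B_0-F'(x_0)\|_F^2}{\mu^2},\qquad \Delta=\frac{\sigma_1\Lambda}{\mu^2},\qquad \Gamma=\frac{L^2\Lambda}{\sigma\mu^2},\qquad \gamma=\frac{18}{1-\hat\theta^2}.$$
In this section, $C$ denotes constants that depend only on $\beta$, $\hat\theta$ and $\varepsilon$. We also put
$$q_k=\frac{f_{k+1}}{(1+\varepsilon_k)f_k},\qquad z_k=\frac3\mu\max\{\delta_k,L\|s_k\|\},\qquad \ell_k=\frac{\sqrt\gamma L}{\mu}\|s_k\|,\qquad S_k=\sum_{j<k}\ell_j,$$
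and $M=9(\sigma_1+L)f_0/(2\beta\mu^2)$. Since $L\Lambda/\mu^2\le\sqrt{\Delta\Gamma}$, we have $M\le C(\Delta+\Gamma)$. If the algorithm stops at a root, we continue the sequence constantly, with $q_k=z_k=0$ and $\alpha_k=1$.

**Lemma 4.** *Let Assumption 3 hold, and put $D_k=(1+\varepsilon_k)f_k-f_{k+1}$. Then $q_k\le1$ and $f_k<\Lambda$ for all $k$. For all $K$ and $k$,*
$$\sum_{j\ge K}D_j\le e^\varepsilon f_K,\qquad \sum_{j\ge K}\tau_j\ell_j^2\le\gamma\Gamma\frac{f_K}{f_0}, \tag{7}$$
$$\sum_{j<k}z_j^2\le2\gamma E+2S_k^2. \tag{8}$$

*Proof.* Either test in Step 2 gives $D_k\ge\sigma\tau_k\|s_k\|^2$. Hence $q_k\le1$ and $f_k\le f_K\prod_{K\le j<k}(1+\varepsilon_j)$ for $k\ge K$. In particular, $f_k<\Lambda$. Also,
$$\sum_{K\le j<k}D_j\le f_K+\sum_{K\le j<k}\varepsilon_jf_j\le f_K\prod_{K\le j<k}(1+\varepsilon_j),$$
which proves (7). Lemma 1 and the inequality $\sum\|s_j\|^2\le(\sum\|s_j\|)^2$ give $\sum_{j<k}z_j^2\le(\sqrt{\gamma E}+S_k)^2$. This implies (8). □

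**Lemma 5.** *Let Assumption 3 hold. If $f_k>0$ and $z_k\le1$, then*
$$f_{k+1}\le\Big(1-\alpha_k+\frac34\alpha_kz_k\Big)f_k,\qquad \alpha_k\ge\min\Big\{1,\frac{f_0}{M\tau_kf_k}\Big\}. \tag{9}$$

*Proof.* We have $\|F(x_k)+F'(x_k)d_k\|=\delta_k\|d_k\|$ and $\delta_k\le\mu/3$. Thus $\mu\|d_k\|\le f_k+\mu\|d_k\|/3$, that is, $\|d_k\|\le3f_k/(2\mu)$. If $0\le\alpha\le1$ and $x_k+\alpha d_k\in\Omega$, Taylor's formula gives
$$\|F(x_k+\alpha d_k)\|\le(1-\alpha)f_k+\alpha\Big(\delta_k+\frac L2\|\alpha d_k\|\Big)\|d_k\|. \tag{10}$$
Taking $\alpha=\alpha_k$ proves the first inequality.

Let $\bar\alpha=\min\{1,f_0/(\beta M\tau_kf_k)\}$. For $0\le\alpha\le\bar\alpha$ we have $\tau_k(\sigma_1+L)\alpha\|d_k\|^2\le f_k/2$, and also $\delta_k\|d_k\|\le f_k/2$. So the right side of (10) is at most $f_k-\sigma_1\tau_k\|\alpha d_k\|^2<\Lambda$. Consequently there is no first $\alpha\le\bar\alpha$ at which the residual reaches $\Lambda$, and (10) is valid on all of $[0,\bar\alpha]$. Every such $\alpha$ therefore satisfies (6), which proves the second inequality. □

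Call an index $k$

- *bad* if $z_k>1$;
- *damped* if $z_k\le1$ and $M\tau_kf_k>f_0$;
- *full* otherwise.

Let $n_k$ be the number of full indices below $k$, and let $n_d$ be the total number of damped indices.

**Lemma 6.** *Let Assumption 3 hold.*

(a) *For $k\ge1$, at most $4e^\varepsilon M\tau_{k-1}$ indices below $k$ are damped, and*
$$f_k\le\Lambda(3/4)^{n_k},\qquad n_k\ge k-4e^\varepsilon M\tau_{k-1}-2\gamma E-2S_k^2. \tag{11}$$

(b) *If $n_k\ge k/4$ for all $k\ge K_1$, then $S_\infty\le S_{K_1}+C\sqrt\Gamma$.*

(c) *Both $\sum_kq_k^2$ and the number of indices with $\alpha_k\ne1$ are at most $n_d+2\gamma E+2S_\infty^2$.*

*Proof.* By Lemma 5, a full index has $\alpha_k=1$ and $q_k\le3z_k/4\le3/4$. A damped index has $D_k\ge\alpha_kf_k/4\ge f_0/(4M\tau_k)$. Thus (7) bounds the number of damped indices, while (8) bounds the number of bad ones. Since $f_k\le\Lambda\prod_{j<k}q_j$, part (a) follows.

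Under the hypothesis of (b), relations (7) and (11) give $\ell_k^2\le e^\varepsilon\gamma\Gamma(3/4)^{k/4}$ for $k\ge K_1$. Summing the square roots proves (b).

Finally, $q_k\le z_k$ at full and bad indices, and $q_k\le1$ at damped ones. Nonunit steps occur only at bad or damped indices. So (c) follows from (8). □

We can now prove the main result. A long run without progress forces the path length $S_k$ to grow like $\sqrt k$, and Hardy's inequality limits how long this can last.

**Theorem 7.** *Let Assumption 3 hold, let $\tau_k=1$, and put*
$$N=C(1+E+\Delta)\,e^{17\gamma\Gamma}, \tag{12}$$
*where $C$ is a suitable constant depending only on $\beta,\hat\theta,\varepsilon$. Then the iterates of Algorithm 2 converge Q-superlinearly to a solution of (1), and $\alpha_k=1$ for all but at most $N$ indices. Moreover,*
$$\sum_{k=0}^\infty q_k^2\le N,\qquad \|F(x_k)\|\le\Lambda\Big(\frac Nk\Big)^{k/2}\quad\text{for all }k\ge1. \tag{13}$$

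*Proof.* Let $K$ be the first index with $\gamma\Gamma f_K\le f_0/8$, with $K=\infty$ if there is none. For $1\le k<K$, (11) gives
$$n_k/3\le(4/3)^{n_k}\le\Lambda/f_k<8e^\varepsilon\gamma\Gamma.$$
Using (11) again, we obtain
$$k\le A+2S_k^2\quad(1\le k<K),\qquad A=4e^\varepsilon M+2\gamma E+24e^\varepsilon\gamma\Gamma.$$
With $k_0=\lceil2A\rceil$, it follows that $S_k^2\ge k/4$ for $k_0\le k<K$.

Hardy's inequality [13] states that the partial sums of any nonnegative sequence $\ell_j$ satisfy $\sum_{k\ge1}(S_k/k)^2\le4\sum_{j\ge0}\ell_j^2$. Together with (7), it yields
$$\frac14\sum_{k_0\le k<K}\frac1k\le4\gamma\Gamma.$$
Therefore $K$ is finite, and
$$K\le k_0e^{16\gamma\Gamma}. \tag{14}$$

By (7) and the Cauchy–Schwarz inequality, $S_K^2\le\gamma\Gamma K$ and $(S_k-S_K)^2\le k/8$ for $k\ge K$. Hence (11) gives $n_k\ge k/2-A-4\gamma\Gamma K$ for $k\ge K$. Thus $n_k\ge k/4$ for all
$$k\ge K_1:=\lceil K+4A+16\gamma\Gamma K\rceil.$$
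Lemma 6(b) and $S_{K_1}^2\le\gamma\Gamma K_1$ now show that
$$S_\infty^2\le C\Gamma K_1\le C(1+E+\Delta)(1+\Gamma)^3e^{16\gamma\Gamma}.$$
Also $n_d\le4e^\varepsilon M$ and $(1+\Gamma)^3\le e^{\gamma\Gamma}$. So Lemma 6(c) gives the bound on nonunit steps and the first part of (13).

For the second part we use the arithmetic–geometric mean inequality, as in the local analyses [8, 9]:
$$f_k\le\Lambda\prod_{j<k}q_j\le\Lambda\Big(\frac1k\sum_{j<k}q_j^2\Big)^{k/2}.$$

Since $S_\infty<\infty$, the iterates converge to some $x^*\in\Omega$, and $F(x^*)=0$. The matrix $F'(x^*)$ is nonsingular, so $f_k$ is comparable to $\|x_k-x^*\|$ for large $k$. As $q_k\to0$, the convergence is Q-superlinear. □

In particular, $\|F(x_k)\|\le\mathrm{tol}$ as soon as $k\ge\max\{e^2N,\ln(\Lambda/\mathrm{tol})\}$.

The choice $\sigma_1=\sigma_2=L^2\Lambda/\mu^2$ reduces (12) to $C(1+E+L^2\Lambda^2/\mu^4)$, but it requires knowledge of $L$ and $\mu$. Increasing weights give a polynomial bound for every choice of $\sigma_1$ and $\sigma_2$.

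**Theorem 8.** *Let Assumption 3 hold and let $\tau_k=\sqrt{k+1}$. Then all conclusions of Theorem 7 hold with*
$$N=C(1+E+\Delta^2+\Gamma^2). \tag{15}$$

*Proof.* By (7) and the Cauchy–Schwarz inequality,
$$S_k^2\le\gamma\Gamma\sum_{j<k}\tau_j^{-1}\le2\gamma\Gamma\sqrt k.$$
Hence (11) gives $n_k\ge k-2\gamma E-4(e^\varepsilon M+\gamma\Gamma)\sqrt k$. So there is an integer $K_1\le C(1+E+M^2+\Gamma^2)$ such that, for all $k\ge K_1$,
$$n_k\ge k/4,\qquad M\le\sqrt k,\qquad e^\varepsilon(k+1)(3/4)^{k/4}\le1.$$
For these $k$, (11) gives $M\tau_kf_k\le f_0$. Therefore $n_d\le K_1$. Lemma 6(b) gives $S_\infty^2\le C\Gamma\sqrt{K_1}\le C(\Gamma^2+K_1)$. We now apply Lemma 6(c) and conclude as in Theorem 7. □

## 4. A Worst-Case Example

We show that the exponential factor in (12) reflects the actual behavior of the algorithm. The iterates will wind around a slowly shrinking closed curve in $\mathbb R^8$, with steps of length about $k^{-1/2}$. This is the borderline case in the proof of (14).

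We first prescribe the steps, matrices and residuals, and then interpolate a map through them. This order of construction is familiar from counterexamples for the BFGS method, such as [14].

Identify $\mathbb R^8$ with $\mathbb C^4$ and label its coordinates $x^1,x^3,x^4,x^6$. Let $Q$ be the real skew-symmetric $8\times8$ matrix that multiplies $x^j$ by $\mathrm ij$. We also let $Q$ act on the complexification $\mathbb C^8$ of $\mathbb R^8$.

**Lemma 9.** *There are $\lambda\in(0,0.7)$ and a unit vector $v\in\mathbb R^8$, with coordinates $v^j=a_j>0$, such that for both $\nu=2$ and $\nu=5$ the vector $\xi_0=(Q+\mathrm i\nu I)^{-1}v\in\mathbb C^8$ satisfies*
$$v^T\xi_0=0,\qquad 2\|\xi_0\|^2=\lambda.$$

*Proof.* For $\omega\in(9,16)$, interlacing of zeros and poles gives a partial fraction expansion
$$\varphi(\nu)=\frac{\nu(\nu^2-4)(\nu^2-\omega)(\nu^2-25)}{(\nu^2-1)(\nu^2-9)(\nu^2-16)(\nu^2-36)}=\sum_{j\in\{1,3,4,6\}}\frac{a_j^2\,\nu}{\nu^2-j^2},$$
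with $a_j>0$ and $\sum a_j^2=1$. On the $j$th coordinate plane, $(Q+\mathrm i\nu I)^{-1}=(\mathrm i\nu I-Q)/(j^2-\nu^2)$. Hence $v^T\xi_0=-\mathrm i\varphi(\nu)=0$ and $\|\xi_0\|^2=-\varphi'(\nu)$. Now
$$-\varphi'(2)=\frac{7(\omega-4)}{240},\qquad -\varphi'(5)=\frac{175(25-\omega)}{6336}.$$
The first number is the smaller at $\omega=9$ and the larger at $\omega=16$. They therefore agree for some $\omega\in(9,16)$, with a common value below $0.35$. □

Let $0<\eta\le1/3$, and let $t_0\le2^{1/\eta}$ be large. Until $t_0$ is fixed in the proof of Theorem 13, all constants are absolute. In particular, they do not depend on $\eta$, $t_0$ or $k$. Define
$$t_{k+1}=t_k+\lambda h_k,\qquad h_k=1/t_k,\qquad R(t)=t^{-\eta}+t^{-1/3},$$
$$u_k=e^{t_kQ}v,\qquad P_k=I-u_ku_k^T,\qquad s_k=\lambda h_kR(t_k)u_k.$$
Let $m$ be the last index with $t_m\le2^{1/\eta}$. Then $1/2\le R(t_k)\le2$ for $k\le m$, and
$$2\lambda\le t_{k+1}^2-t_k^2\le3\lambda,\qquad \sum_{j\ge k}h_j^5=O(h_k^3). \tag{16}$$

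The next lemma provides the large rows of the quasi-Newton matrices.

**Lemma 10.** *For $\nu\in\{2,5\}$ there are $b_0^\nu,\dots,b_m^\nu\in\mathbb C^8$ with $u_m^Tb_m^\nu=0$ and $\|b_0^\nu\|=O(t_0)$ such that, for $k<m$,*
$$b_k^\nu=P_kb_{k+1}^\nu,\qquad s_k^Tb_{k+1}^\nu=\lambda h_kR(t_k)e^{\mathrm i\nu t_k}a_\nu(h_k)+O(h_k^5). \tag{17}$$
*Here $a_\nu$ is a fixed function, analytic near zero, with $a_\nu(0)=\lambda$.*

*Proof.* Put $T=Q+\mathrm i\nu I$ and $P=I-vv^T$. Then $T$ is skew-Hermitian and $T\xi_0=v$. We seek a polynomial $\xi(h)=\xi_0+\xi_1h+\dots+\xi_4h^4$, with coefficients in $v^\perp$, for which
$$\mathcal E(h):=(1+\lambda h^2)Pe^{\lambda hT}\xi\Big(\frac h{1+\lambda h^2}\Big)-\xi(h)=O(h^6). \tag{18}$$
The coefficients of $h^0$ and $h^1$ in $\mathcal E$ vanish. For $0\le r\le3$, the coefficient of $h^{r+2}$ is $\lambda PT\xi_{r+1}+w_r$, where
$$w_r=\Big(\lambda(1-r)I+\frac{\lambda^2}2PT^2\Big)\xi_r+(\text{terms in }\xi_0,\dots,\xi_{r-1})\in v^\perp.$$
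On $v^\perp$, the operator $PT$ is skew-Hermitian with kernel $\mathbb C\xi_0$. So this coefficient can be made zero by a choice of $\xi_{r+1}$ exactly when $\xi_0^*w_r=0$.

Since $\xi_0^*PT^2\xi_0=-1$, we have $\xi_0^*w_0=\lambda\|\xi_0\|^2-\lambda^2/2=0$. For $r\ge1$, adding $c\xi_0$ to $\xi_r$ leaves the earlier coefficients unchanged and changes $\xi_0^*w_r$ by $-cr\lambda^2/2$. Thus the conditions can be met successively, and (18) holds.

Put $\hat b_k=t_ke^{t_kT}\xi(h_k)$. Then $u_k^T\hat b_k=0$ and
$$P_k\hat b_{k+1}-\hat b_k=t_ke^{t_kT}\mathcal E(h_k)=O(h_k^5).$$
Define $b_m^\nu=\hat b_m$ and, backwards, $b_k^\nu=P_kb_{k+1}^\nu$. Projections do not increase norms, so (16) gives $b_k^\nu-\hat b_k=O(h_k^3)$. This difference is orthogonal to $u_k$, and $u_{k+1}-u_k=O(h_k)$. Hence $s_k^T(b_{k+1}^\nu-\hat b_{k+1})=O(h_k^5)$.

Finally, $u_k^T\hat b_{k+1}=e^{\mathrm i\nu t_k}a_\nu(h_k)$, where
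$$a_\nu(h)=\frac{1+\lambda h^2}{h}\,v^T(e^{\lambda hT}-I)\,\xi\Big(\frac h{1+\lambda h^2}\Big).$$
This function is analytic near zero, and $a_\nu(0)=\lambda v^TT\xi_0=\lambda$. □

For $j\in\{1,3,4,6\}$, regard $a_j$ as a constant function of $h$. Put $c_j=a_j(0)/(\mathrm ij)$ for $j=1,\dots,6$.

**Lemma 11.** *There are points $x_k=(X_k^1,X_k^3,X_k^4,X_k^6)\in\mathbb R^8$ and $G_k=(X_k^2,X_k^5)\in\mathbb C^2=\mathbb R^4$, for $0\le k\le m$, such that*
$$x_{k+1}-x_k=s_k,\qquad X_{k+1}^\nu-X_k^\nu=s_k^Tb_{k+1}^\nu\quad(\nu=2,5), \tag{19}$$
$$X_k^j=c_je^{\mathrm ijt_k}\big(R(t_k)+r_j(t_k)\big)+O(h_k^3)\quad(j=1,\dots,6). \tag{20}$$
*Each $r_j(t)$ is a sum of six multiples of powers $t^{-p}$, with bounded coefficients and $1\le p\le4$.*

*Proof.* For $a\in\{\eta,1/3\}$, choose a cubic polynomial $p_{j,a}$ such that
$$(1+\lambda h^2)^{-a}e^{\mathrm ij\lambda h}p_{j,a}\Big(\frac h{1+\lambda h^2}\Big)-p_{j,a}(h)=\lambda h\,a_j(h)+O(h^5).$$
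Comparing the coefficients of $h,\dots,h^4$ gives a triangular system with diagonal entries $\mathrm ij\lambda$. Its solution is bounded uniformly in $a$, and $p_{j,a}(0)=c_j$.

By (17) and the definition of $s_k$, the sequence $e^{\mathrm ijt_k}\sum_at_k^{-a}p_{j,a}(h_k)$ has the increments required in (19), up to $O(h_k^5)$. Let $X_m^j$ be its $m$th term, and define $X_k^j$ backwards by (19). Then (16) gives (20). □

We next place these points near smooth surfaces. Put $\zeta_k=R(t_k)e^{\mathrm it_k}$. There is $c>0$ such that
$$|\zeta_l-\zeta_k|\ge ch_k^{4/3}\qquad(k<l\le m). \tag{21}$$
Indeed, if $t_l-t_k\le\pi$, the arguments differ by at least $\lambda h_k$. Otherwise the moduli differ by at least $t_k^{-1/3}-(t_k+\pi)^{-1/3}$.

Let $\chi$ be a fixed smooth function that is zero on $(0,1/2]$ and one on $[1,\infty)$. Put $w_j(t)=\chi(t/t_0)r_j(t)$. With dots denoting derivatives with respect to $\ln t$,
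$$|w_j|+|\dot w_j|+|\ddot w_j|=O(1/t),\qquad |\dot R|\ge t^{-1/3}/3,\qquad |\ddot R|\le|\dot R|.$$
The function $R$ is a decreasing diffeomorphism of $(0,\infty)$. By the chain rule, $w_j\circ R^{-1}$ has $C^2$ norm $O(t_0^{-1/3})$. Here the $C^2$ norm is the supremum of a function and its first two derivatives.

Multiply $w_j\circ R^{-1}$ by a fixed cutoff that equals one on $[1/2,2]$ and is supported in $(1/4,4)$. Call the result $\tilde r_j$. Then (20) becomes
$$X_k^j=X^j(\zeta_k)+O(h_k^3),\qquad X^j(\zeta)=c_j(\zeta/|\zeta|)^j\big(|\zeta|+\tilde r_j(|\zeta|)\big),\qquad \|\tilde r_j\|_{C^2}=O(t_0^{-1/3}). \tag{22}$$

**Lemma 12.** *Let $t_0$ be sufficiently large. Suppose that $p_k=x_k$ for all $k\le m$, or that $p_k=G_k+O(h_k^3)$ for all $k\le m$. Let $Y$ be a smooth scalar or vector function on $\mathbb C$ with $\|Y\|_{C^2}=O(1)$, and let $Y_k=Y(\zeta_k)+O(h_k^3)$. Then there is a smooth function $\tilde Y$, on $\mathbb R^8$ or $\mathbb R^4$ respectively, such that*
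$$\tilde Y(p_k)=Y_k\quad(k\le m),\qquad \|\tilde Y\|_{C^2}=O\big(\|Y\|_{C^2}+t_0^{-1/3}\big).$$

*Proof.* Let $X$ denote $(X^1,X^3,X^4,X^6)$ in the first case and $(X^2,X^5)$ in the second. If all $\tilde r_j$ are replaced by zero, then $X$ has a fixed smooth left inverse $\Pi$ on the annulus $1/4\le|\zeta|\le4$. In the first case take $\Pi(x)=x^1/c_1$. In the second take $\Pi(c_2a,c_5b)=b\,\bar a^2/|a|^2$, cut off outside a neighborhood of the image of the annulus.

For the actual $X$, the map $\Pi\circ X-\mathrm{id}$ on the annulus vanishes near the boundary and has $C^2$ norm $O(t_0^{-1/3})$. Extending $\Pi\circ X$ by the identity gives a diffeomorphism $\Theta$ of $\mathbb C$ that is $C^2$-close to the identity. Thus $\tilde\Pi=\Theta^{-1}\circ\Pi$ has bounded first and second derivatives, and $\tilde\Pi(p_k)=\zeta_k+O(h_k^3)$.

It follows that $Y\circ\tilde\Pi$ takes the required values up to errors $O(h_k^3)$. By (21), the balls with centers $p_k$ and radii $c'h_k^{4/3}$ are disjoint for some $c'>0$. Correct each error by a scaled bump function in the corresponding ball. The $k$th correction has $C^2$ norm $O(h_k^{3-8/3})=O(t_0^{-1/3})$. □

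The condition on $\varepsilon_k$ in the next theorem holds for every nonincreasing summable sequence, including the sequence $1/(k+1)^2$ used in the experiments of [6].

**Theorem 13.** *Fix $\rho,\beta\in(0,1)$ and a positive summable sequence with $\sup_k(k+1)\varepsilon_k<\infty$. There are $c,C>0$ such that, for every $\sigma_1\in(0,c]$ and $\sigma_2>0$, one can find a smooth diffeomorphism $F$ of $\mathbb R^{13}$, an initial point and an initial matrix $B_0$ with the following properties.*

(i) *Assumption 3 holds, and $L$, $1/\mu$, $f_0$, $\|B_0\|_F$ and $\sup_\Omega\|F'\|_F$ are at most $C$.*

(ii) *Run Algorithm 2 with the full pattern, $\tau_k=1$ and $\theta_k^i=1$. Then $B_k$ is nonsingular and $f_k\ge f_0/2$ for all $k\le e^{c/\sigma_1}$.*

*Proof.* We proceed in four steps.

*Step 1: matrices and residuals.* Write $\mathbb R^{13}=\mathbb R^8\times\mathbb R^4\times\mathbb R$. Extend $x_k$, $s_k$, $u_k$ and $b_k^\nu$ by zeros, and let $P_k=I-u_ku_k^T$ act on $\mathbb R^{13}$. Put $\hat F_k=(0,G_k,1)$. Let rows 9 to 12 of $\hat B_k$ be the real and imaginary parts of $b_k^2$ and $b_k^5$, and let its other rows be zero. By Lemmas 10 and 11,
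$$\hat B_ms_m=0,\qquad \hat F_k=\hat F_{k+1}-\hat B_{k+1}s_k,\qquad \hat B_k=\hat B_{k+1}P_k.$$

These matrices are singular, so we perturb them. Let $\alpha=\beta^J$ with an integer $J\ge1$, and let $F_m=\hat F_m$. Since $s_m$ and $F_m$ are nonzero, nonsingular matrices are dense in the affine space $\{B:Bs_m=-\alpha F_m\}$. Choose such a matrix $B_m$ within distance $\alpha$ of $\hat B_m-\alpha F_ms_m^T/\|s_m\|^2$. For $k<m$, define backwards
$$F_k=F_{k+1}-B_{k+1}s_k,\qquad B_k=B_{k+1}P_k-\alpha F_ks_k^T/\|s_k\|^2.$$
Then
$$B_ks_k=-\alpha F_k,\qquad B_{k+1}=B_k+\frac{(F_{k+1}-F_k-B_ks_k)s_k^T}{\|s_k\|^2}. \tag{23}$$
We also have
$$B_k=B_{k+1}\Big(P_k+\frac{(s_{k+1}+\alpha s_k)s_k^T}{\|s_k\|^2}\Big).$$
The last factor has determinant $\alpha+s_k^Ts_{k+1}/\|s_k\|^2>0$, so every $B_k$ is nonsingular.

As $J\to\infty$, the finitely many pairs $(B_k,F_k)$ tend to $(\hat B_k,\hat F_k)$. Fix $J$ so large that all the differences have norm at most $h_m^3$. Then $\|B_0\|_F=O(t_0)$, and
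$$F_k=(U_k,\tilde G_k,1+H_k),\qquad \|U_k\|,\ \|\tilde G_k-G_k\|,\ |H_k|\le h_m^3.$$

*Step 2: the map.* Apply Lemma 12 to the functions $X^j$ in (22), cut off outside a neighborhood of $1/2\le|\zeta|\le2$. We obtain smooth maps $\Psi:\mathbb R^8\to\mathbb R^4$ and $\Phi:\mathbb R^4\to\mathbb R^8$, with bounded $C^2$ norms, such that
$$\Psi(x_k)=\tilde G_k,\qquad \Phi(\tilde G_k)=x_k-U_k.$$

Consider the quadratic form $V(x)=|x^6/c_6|^2-|x^1/c_1|^2$. It satisfies $V(u_k)=35$. By (22), $V(x_k)=Y(\zeta_k)+O(h_k^3)$ for a function $Y$ with $\|Y\|_{C^2}=O(t_0^{-1/3})$. Let $\kappa\ge1$ be a constant to be chosen. Lemma 12 gives a function $\tilde Y$ with
$$\tilde Y(x_k)=V(x_k)-H_k/\kappa,\qquad \|\tilde Y\|_{C^2}=O(t_0^{-1/3}),$$
uniformly in $\kappa$. For large $t_0$, the function $g=V-\tilde Y$ therefore satisfies
$$\kappa g(x_k)=H_k,\qquad \frac{d^2}{dr^2}g(x_k+ru_k)\ge2\quad(r\in\mathbb R). \tag{24}$$

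Define
$$F(x,w,z)=\Big(x-\Phi\big(w+\Psi(x)\big),\ \ w+\Psi(x),\ \ z+1+\kappa g(x)\Big).$$
Then $F(x_k,0,0)=F_k$. The map $F$ is a diffeomorphism: the equation $F=(p_1,p_2,p_3)$ gives successively
$$x=p_1+\Phi(p_2),\qquad w=p_2-\Psi(x),\qquad z=p_3-1-\kappa g(x).$$

Put $f_k=\|F_k\|$. Since $\lambda<0.7$, (20) gives $\|G_k\|\le1$ for large $t_0$. Hence
$$0.9\le f_k\le1.5\qquad(k\le m). \tag{25}$$
The second derivatives of $F$ are $O(\kappa)$ on $\mathbb R^{13}$. On $\Omega$ the variable $x$ is uniformly bounded, because $\Phi$ is bounded. The formulas for $F$ and $F^{-1}$ then bound $F'$ and $(F')^{-1}$ on $\Omega$ in terms of $\kappa$ and $\varepsilon$. This proves (i), provided that $t_0$ and $\kappa$ are chosen independently of $\sigma_1$.

*Step 3: the step $s_k$ passes the test.* By (20),
$$f_k^2=1+(|c_2|^2+|c_5|^2)R(t_k)^2+W(t_k)+O(h_k^3),$$
where $W'(t)=O(t^{-2})$. Thus $W(t_k)-W(t_{k+1})=O(h_k^3)$. For $k<m$, the difference $R(t_k)-R(t_{k+1})$ lies between two positive constant multiples of $(\eta+h_k^{1/3})h_k^2$. For large $t_0$ this dominates the $O(h_k^3)$ terms. So there are absolute constants $c_0,C_0>0$ with
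$$c_0\eta\|s_k\|^2\le f_k-f_{k+1}\le C_0\|s_k\|^2\qquad(k<m). \tag{26}$$

Now fix $t_0$ as an absolute constant large enough for all the preceding estimates. Put $\eta=\sigma_1/c_0$, which satisfies $\eta\le1/3$ and $2^{1/\eta}\ge t_0$ when $\sigma_1$ is small. By (23), the direction at $(x_k,B_k)$ is $d_k=\beta^{-J}s_k$. By (26), the step length $\beta^J$ satisfies (6).

*Step 4: all longer trial steps fail.* Fix $k<m$, write $s=\|s_k\|$, and put
$$\phi(r)=1+2\kappa g(x_k+ru_k)+\|\Psi(x_k+ru_k)\|^2\le\|F(x_k+ru_k,0,0)\|^2.$$
Uniformly in $\kappa$, we have $\phi(0)=f_k^2+O(h_m^6)$ and $\phi(s)=f_{k+1}^2+O(h_m^6)$. By (24), $\phi''\ge4\kappa-O(1)\ge2\kappa$ for large $\kappa$. Thus $\phi(r)-\kappa r(r-s)$ is convex. For $r\ge s/\beta$, convexity and (26) give
$$\phi(r)\ge\phi(0)+\frac rs\big(\phi(s)-\phi(0)\big)+\kappa r(r-s)\ge f_k^2+\big(\kappa(1-\beta)-C_1\big)r^2,$$
with an absolute constant $C_1$.

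By (16), $r^2\ge s^2\ge c'/(k+1)$ for an absolute $c'>0$. By the hypothesis on $\varepsilon_k$, the quantity $\big((1+\varepsilon_k)^2-1\big)f_k^2$ is at most a constant times $1/(k+1)$. So we can fix $\kappa$, depending only on $\beta$ and $\sup_k(k+1)\varepsilon_k$, such that
$$\|F(x_k+ru_k,0,0)\|>(1+\varepsilon_k)f_k\qquad\text{for all }r\ge s/\beta.$$
The first test in Step 2 of the algorithm therefore fails, and (6) fails for the step lengths $1,\beta,\dots,\beta^{J-1}$.

By induction and (23), the algorithm started at $(x_0,0,0)$ with $B_0$ generates exactly $(x_k,0,0)$ and $B_k$ for $k\le m$. By (16), $m+1>(4^{1/\eta}-t_0^2)/(3\lambda)$. Hence $m\ge e^{1/\eta}=e^{c_0/\sigma_1}$ for small $\sigma_1$. Together with (25), this proves (ii). □

## 5. Remarks

Take $\sigma_1=\sigma_2=\sigma$ and $\varepsilon_k=O(1/k)$. On the class of problems satisfying Theorem 13(i), the worst-case number of iterations that Cao's algorithm needs to halve the residual is $\exp(\Theta(1/\sigma))$ as $\sigma\to0$. With the weights $\sqrt{k+1}$ it is $O(\sigma^{-2})$. In particular, the exponent in (12) cannot be replaced by $o(\Gamma)$. We do not claim that (12) is attained for every combination of $L$, $\mu$, $\Lambda$ and $\sigma$.

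The slow behavior also occurs for fixed parameters. Multiplying $F$ and $B_0$ by $a>0$ has the same effect on the iterates as dividing $\sigma_1$ and $\sigma_2$ by $a$. So for fixed $\sigma$ and every large $a$, there is a problem with bounded $E$ and $\Delta$, and with $\Gamma=O(a)$, that requires $e^{ca}$ iterations.

The Jacobian in the example can be made structurally full by multiplying $F$ and $B_0$ by a suitable orthogonal matrix, which does not change the iterates. One can also append equations $x_i=0$, started at their solution. This gives sparse examples in every dimension $n\ge13$, with at most 13 entries in each row and column. The lower bound says nothing about narrower patterns, such as tridiagonal ones, or about the special choice $B_0=F'(x_0)$.

Sparsity enters the upper bounds through $L$. If every row of $F'$ is $K$-Lipschitz on $\mathbb R^n$ and every column of the pattern has at most $p$ entries, then one can take $L=K\sqrt p$, whatever the dimension.

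Finally, our bounds count iterations. All but at most $N$ of them use a single new value of $F$. We have not bounded the number of backtracking trials in the others.

## References

[1] L. K. Schubert, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Mathematics of Computation*, vol. 24, pp. 27–30, 1970.

[2] C. G. Broyden, "The convergence of an algorithm for solving sparse nonlinear systems," *Mathematics of Computation*, vol. 25, pp. 285–294, 1971.

[3] E. Marwil, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 588–604, 1979.

[4] A. Griewank, "The 'global' convergence of Broyden-like methods with a suitable line search," *Journal of the Australian Mathematical Society, Series B*, vol. 28, pp. 75–92, 1986.

[5] D. Li and M. Fukushima, "A derivative-free line search and global convergence of Broyden-like method for nonlinear equations," *Optimization Methods and Software*, vol. 13, pp. 181–201, 2000.

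[6] H. Cao, "Global convergence of Schubert's method for solving sparse nonlinear equations," *Abstract and Applied Analysis*, vol. 2014, Article ID 251587, 2014.

[7] O. Burdakov and A. Kamandi, "Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations," arXiv:1712.01142, 2017.

[8] A. Rodomanov and Y. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," *Mathematical Programming*, vol. 194, pp. 159–190, 2022.

[9] D. Lin, H. Ye, and Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

[10] H. Ye, D. Lin, and Z. Zhang, "Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations," arXiv:2110.08572, 2021.

[11] C. Liu, C. Chen, L. Luo, and J. C. S. Lui, "Block Broyden's methods for solving nonlinear equations," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

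[12] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd edition, Cambridge University Press, 1952, Theorem 326.

[14] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 693–701, 2002.
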